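\documentclass[11pt,oneside]{article}
\usepackage{amsthm, amsmath, amssymb, hyperref}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\P{\mathbb{P}}
\def\H{\mathcal{H}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Stability in weighted stochastic hypergraph matching:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For stochastic matching on hypergraphs with non-negative weights and positive arrival rates, Nguyen and Bu\v{s}i\'{c} gave three equivalent stability criteria and a maximally stable MaxWeight policy. They then extended the theory to negative weights and to continuous time.

We give a short proof of these results. Arrivals are i.i.d.\ batches or a subordinator, with finite second moments, and stability means returning to one compact set, from every initial buffer, in finite expected time. The proof rests on one observation: the class-wise minimum of the gradient of the Lyapunov function is a dual vector of the hypergraph. As a result, the inequality that is necessary for stability is itself the drift inequality of MaxWeight.

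Negative weights are handled by rounding, given an initial stock of the classes that have no external arrivals. The reduction to finitely many generalised matching types is proved when these classes have rational weights, and we show that it can fail otherwise.
\end{abstract}

\section{Introduction}

In a stochastic matching model, items from a finite set $V$ of classes arrive at random, at rates $\mu=(\mu_v)_{v\in V}$, and wait in a buffer. They leave in groups whose compositions are the columns of a matrix $G$, a negative entry standing for items that the matching produces. The model is stabilisable if some policy keeps bringing the buffer back to a bounded set in finite expected time. This article gives a short proof of the characterisation of such models by Nguyen and Bu\v{s}i\'{c} \cite{II}.

\subsection{The stability theorem}

An online assignment policy commits each item to a hyperedge when it arrives. For $G\geq 0$ and $\mu>0$, Theorems 3.1, 4.1 and 5.1 of \cite{II} state that the following are equivalent: stabilisability; stabilisability by online assignment; a condition on assignment rates; a condition on assignment and reassignment rates; and the surjectivity of $G$ together with a positive solution of $G\lambda=\mu$. When these hold, the model is stabilised by the MaxWeight policy of a quadratic function $L_+$, and by a family of randomised policies. Theorems 7.1 and 8.1 of \cite{II} deal with negative weights and continuous time.

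\subsection{Idea of the proof}

Think of a non-zero vector $y$ with $y^\top G\leq 0$ as a list of prices under which no matching lowers the value of the buffer. Stability forces $\langle y,\mu\rangle<0$ for every such list.

Now give each hyperedge its own buffer, and let it quote, for each of its classes, how far that class is ahead of the average. The quotes of a hyperedge have weighted sum zero. Hence the \emph{lowest} quotes for the different classes form a list of prices $y$ as above. If every arrival goes to the hyperedge with the lowest quote, the drift of $L_+$ is $\langle y,\mu\rangle$ plus a bounded term. The necessary condition is therefore sufficient.

\subsection{Literature review}

\subsubsection{Stability criteria}

For graphs, the independent-set criterion is due to Mairesse and Moyal \cite{MM}, following the bipartite case \cite{BGM}, and the linear algebraic one to Comte et al.\ \cite{CMVB}. Unweighted hypergraphs were settled by Nguyen and Bu\v{s}i\'{c} \cite{I}, and non-negative integer weights, independently, by Mathieu \cite{Mathieu}.

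The condition on prices appears in \cite[Theorem 3.1]{Mathieu} and, as \texttt{HYP-NCOND}, in \cite{IV}, which credits it to Verm\`es for single arrivals. Our proof of its necessity is essentially that of \cite[Lemma 3.1]{IV}, and our Lemma \ref{lem:duality} is standard convex duality, as in \cite[Lemma 3.3]{Mathieu}. Obtaining integer generalised matchings by rational approximation is the idea of \cite[Theorem 5.1]{IV}; Lemma \ref{lem:integer} is an explicit version of it.

\subsubsection{Stabilising policies}

We know of three earlier routes to sufficiency. In \cite{I,II}, one builds an assignment rate for each support, proves that the resulting randomised policy is stable, and compares MaxWeight with it. Mathieu \cite{Mathieu} uses the virtual queues of Nazari and Stolyar \cite{NS}. The shortest route, \cite[Lemma 5.1]{IV}, waits until the buffer enters the cone of $G\geq0$ and then clears it. It relies on the extreme rays of the dual cone and on the Hsu--Robbins--Erd\H{o}s theorem. The last two routes do not give the statements on online assignment and $L_+$-MaxWeight.

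The online assignment framework and the function $L_+$ are taken from \cite{I,II}. Steering by the gradient of a quadratic function goes back to Blackwell \cite{Blackwell} and to Tassiulas and Ephremides \cite{TE}. Keeping a reserve against shortages is customary in processing networks \cite{HN}, and rounding down a fractional matching is also used in \cite{IV}. We have not found the observation of Lemma \ref{lem:key}, or the argument that closes Lemma \ref{lem:cycle}, in earlier work.

\subsection{Contributions and organisation}

Section \ref{sec:prelim} fixes the setting, which includes finite second moments throughout. The proof is then divided as follows.
\begin{itemize}
\item Section \ref{sec:online} proves, for $G\geq0$ and $\mu>0$, the condition on prices and the maximal stability of MaxWeight in a single argument. It uses Wald's identity, Foster's bound and the compactness of a sphere. It needs no convex duality, no limit theorem, no virtual queue and no auxiliary randomised policy.
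\item Section \ref{sec:equiv} shows that the three criteria of \cite{II} are restatements of that condition. These equivalences involve no probability.
\item Section \ref{sec:general} treats negative weights, given a stock of the classes without arrivals, and replaces the density and closedness arguments of \cite[Section 7]{II} by explicit constructions.
\item Section \ref{sec:continuous} treats continuous time.
\end{itemize}

One statement of \cite{II} has to be restricted. When some classes have no arrivals, the reduction to finitely many generalised matching types in \cite[Theorem 7.1]{II} can be false if these classes have irrational weights (Remark \ref{rem:irrational}). We prove the reduction when their weights are rational, and a stability criterion for all real weights.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Matching models}

Let $V$ and $E$ be finite, and let $G\in\R^{V\times E}$ have no zero column. Put $e_v=G_{v,e}$, and write $v\in e$ or $(v,e)\in G$ when $e_v\neq0$. Inequalities between vectors or matrices are entrywise.

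In discrete time, the cumulative arrival process is $S(t)=A_1+\dots+A_t$, with i.i.d.\ batches $A_t\in\R^V_{\geq0}$. In continuous time, $S$ is a multivariate subordinator. In both cases we assume $\E\|S(1)\|^2<\infty$ and $\mu=\E S(1)\neq0$. The coordinates of $S$ may be correlated. Let
\[
V_+=\{v\mid\mu_v>0\},\qquad V_0=V\setminus V_+,\qquad W=\{w\in\R^V\mid w=0\text{ on }V_0\}.
\]

The initial buffer $z\in\R^V_{\geq0}$ is arbitrary on $V_+$. On $V_0$ it equals a fixed stock, which \cite[Section 7]{II} assumes to be large enough. For us it suffices that the stock of each $v\in V_0$ be at least $g_v$, where
\[
g_v=\sum_{e\in E}\max(-e_v,0)\qquad(v\in V).
\]

Let $\H_t$ be the history of the arrivals and of any independent randomness. A \emph{policy} provides, for each $z$, an adapted, non-decreasing, right-continuous count of matchings $Q(t)\in\N^E$ such that the buffer
\[
Z(t)=z+S(t)-GQ(t)
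\]
stays non-negative. The model of \cite{II} also records the ages of items and the semigroups in which quantities lie. Neither matters here: our policies ignore ages and make only whole matchings.

\subsection{Stability}

A policy \emph{stabilises} the model if there is a compact set $C$ such that, for every initial buffer and every $T$,
\[
\tau_T=\inf\{t\geq0\mid Z(T+t)\in C\}\quad\text{satisfies}\quad\E[\tau_T\mid\H_T]<\infty\ \text{ a.s.}
\]
The set $C$ does not depend on the initial buffer, as in the proof of \cite[Lemma 3.1]{II}; see Remark \ref{rem:fixed} for the other reading. All the policies constructed below satisfy the stronger property $\E\tau_T<\infty$.

We use three standard facts.
\begin{itemize}
\item \emph{Wald's identity.} If $T+\tau$ is a stopping time with $\tau\geq0$, then $\E[S(T+\tau)-S(T)\mid\H_T]=\mu\,\E[\tau\mid\H_T]$ wherever the last expectation is finite.
\item \emph{Foster's bound} \cite[Chapter 11]{MT}. If $(f_t)_{t\in\N}$ is non-negative and adapted, $\tau$ is a stopping time, and $\E[f_{t+1}\mid\H_t]\leq f_t-1$ on $\{\tau>t\}$, then $\E\tau\leq\E f_0$.
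\item \emph{The Minkowski--Weyl theorem} \cite[Chapter 7]{Schrijver}, needed only from Section \ref{sec:equiv} on. A cone is finitely generated if and only if it is defined by finitely many homogeneous linear inequalities. Rational inequalities give rational generators.
\end{itemize}

\section{Online assignment policies}
\label{sec:online}

\subsection{Necessary condition for stability}

The whole proof is organised around the following dual condition.
\begin{equation}
\label{D}\tag{D}
\text{If $y^\top G\leq0$ and $y$ is not identically zero on $V_+$, then $\langle y,\mu\rangle<0$.}
\end{equation}

\begin{lemma}
\label{lem:necessity}
For any real weights, in discrete or continuous time, a stabilisable model satisfies Condition \eqref{D}.
\end{lemma}
\begin{proof}
Suppose that $y$ violates \eqref{D}. Then $y_v>0$ for some $v\in V_+$, so we can take $z_v$ large enough that $\langle y,z\rangle>m$, where $m=\max_{w\in C}\langle y,w\rangle$. Since $y^\top GQ\leq0$,
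\[
m\geq\langle y,Z(\tau_0)\rangle\geq\langle y,z\rangle+\langle y,S(\tau_0)\rangle.
\]
Given $\H_0$, the last term has mean $\langle y,\mu\rangle\,\E[\tau_0\mid\H_0]\geq0$ by Wald's identity. This is a contradiction.
\end{proof}

\begin{remark}
\label{rem:fixed}
If stability is required from a single initial buffer only, the lemma still holds provided that the support of $S(1)$ spans $W$. Indeed, $\langle y,S(1)\rangle$ is then positive with positive probability. So for large $T$ the event $\langle y,Z(T)\rangle>m$ has positive probability, and on it we argue as above, given $\H_T$. Some proviso is needed: for $G=(1,1)^\top$ and $A_t=(1,1)$, any given buffer can be kept constant, yet $y=(1,-1)$ violates \eqref{D}.
\end{remark}

\subsection{Assignments and imbalance}

In the rest of this section, time is discrete, $G\geq0$ and $\mu>0$.

The state of an \emph{online assignment policy} is $X(t)\in\R^G_{\geq0}$, where $X_{v,e}$ is the quantity of class $v$ committed to $e\ni v$. Thus $Z_v=\sum_{e\ni v}X_{v,e}$. The initial buffer is assigned arbitrarily. At each step, the arriving items of each class $v$ are all assigned to one hyperedge containing $v$. Each hyperedge always makes as many matchings as its own items allow, so the state $x$ is \emph{reduced}: every $e$ contains some $u$ with $x_{u,e}<e_u$. A policy \emph{with reassignment} may also move waiting items between hyperedges before matching.

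For $x\in\R^G$, put $x_e=\sum_{v\in e}x_{v,e}$ and $|e|=\sum_{v\in e}e_v$, and define
\[
(\Delta x)_{v,e}=\frac{x_{v,e}}{e_v}-\frac{x_e}{|e|},\qquad
L_+(x)=\frac12\sum_{(v,e)\in G}e_v\,(\Delta x)_{v,e}^2 .
\]
This is the function $L_+$ of \cite{II}, which writes the same weighted variances as sums over pairs. Matchings change neither $\Delta x$ nor $L_+(x)$, and
\begin{equation}
\label{eq:zero}
\sum_{v\in e}e_v\,(\Delta x)_{v,e}=0\qquad\text{for all }e\in E.
\end{equation}
By \eqref{eq:zero}, $\sum e_v(\Delta x)_{v,e}(\Delta k)_{v,e}=\langle\Delta x,k\rangle=\langle x,\Delta k\rangle$ for all $x,k\in\R^G$. Hence
\begin{equation}
\label{eq:expand}
L_+(x+k)=L_+(x)+\langle\Delta x,k\rangle+L_+(k).
\end{equation}
If $k$ is an assigned batch, then $L_+(k)$ is at most a constant times $\|A_{t+1}\|^2$, so its conditional mean is bounded by a constant $c_0$.

By \eqref{eq:expand}, $\Delta x$ is the gradient of $L_+$. In state $x$, the \emph{$L_+$-MaxWeight} policy sends class $v$ to a hyperedge $e\ni v$ that minimises $(\Delta x)_{v,e}$, breaking ties in a fixed order. It is stationary and Markovian in $X$, size-based, and does not use $\mu$. Its \emph{myopic variants} minimise the next value of $L_+$, or its conditional mean, over all assignments, with or without reassignment.

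\subsection{Sufficiency of Condition \eqref{D}}

Under \eqref{D}, every class $v$ lies in a hyperedge, since otherwise the unit vector $\delta_v$ would violate the condition. We may therefore define $y(x)\in\R^V$ by
\[
y_v(x)=\min_{e\ni v}\,(\Delta x)_{v,e}.
\]
The next lemma is the heart of the proof.

\begin{lemma}
\label{lem:key}
Under \eqref{D}, there is $\varepsilon>0$ such that $\langle y(x),\mu\rangle\leq-\varepsilon\sqrt{L_+(x)}$ for all $x\in\R^G$.
\end{lemma}
\begin{proof}
For every $e$, \eqref{eq:zero} gives
\[
\sum_{v\in e}e_v\,y_v(x)\leq\sum_{v\in e}e_v\,(\Delta x)_{v,e}=0,
\]
that is, $y(x)^\top G\leq0$. If $\Delta x\neq0$, then $\Delta x$ has a negative entry by \eqref{eq:zero}. So $y(x)\neq0$, and \eqref{D} gives $\langle y(x),\mu\rangle<0$. This quantity is a continuous, positively homogeneous function of $\Delta x$, and $\sqrt{L_+(x)}$ is a norm of $\Delta x$. The claim follows by compactness of the unit sphere in the range of $\Delta$.
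\end{proof}

\begin{lemma}
\label{lem:foster}
Suppose that a policy keeps the state reduced and that, for constants $\varepsilon,c>0$ and all $t$,
\begin{equation}
\label{eq:drift}
\E[L_+(X(t+1))\mid\H_t]\leq L_+(X(t))-\varepsilon\sqrt{L_+(X(t))}+c.
\end{equation}
Then it stabilises the model, with $\E\tau_T\leq L_+(X(0))+cT$.
\end{lemma}
\begin{proof}
The drift is at most $-1$ outside $B=\{x\mid\varepsilon\sqrt{L_+(x)}\leq c+1\}$. By Foster's bound, the mean time needed to reach $B$ after $T$ is at most $\E L_+(X(T))\leq L_+(X(0))+cT$. The reduced states in $B$ form a bounded set, because $x_{u,e}<e_u$ implies $x_{v,e}/e_v<1+(\Delta x)_{v,e}-(\Delta x)_{u,e}$ for all $v\in e$.
\end{proof}

Together, the three lemmas characterise stability.

\begin{theorem}
\label{thm:maxweight}
Let $G\geq0$ and $\mu>0$, in discrete time. The model is stabilisable if and only if Condition \eqref{D} holds. In that case, $L_+$-MaxWeight and its myopic variants stabilise it.
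\end{theorem}
\begin{proof}
Necessity is Lemma \ref{lem:necessity}. Assume \eqref{D}. In state $x$, the batch $k$ assigned by MaxWeight satisfies $\langle\Delta x,k\rangle=\langle y(x),A_{t+1}\rangle$, which has conditional mean $\langle y(x),\mu\rangle$. So \eqref{eq:expand} and Lemma \ref{lem:key} give \eqref{eq:drift}. The myopic variants have this assignment among their options, so they satisfy \eqref{eq:drift} too. Lemma \ref{lem:foster} concludes.
\end{proof}

\section{Reassignment and equivalence of criteria}
\label{sec:equiv}

\subsection{Linear algebraic criterion}

Let $K=G\,\R^E_{\geq0}$, and consider the two conditions
\begin{gather}
\label{K}\tag{K}
\text{$K$ contains a neighbourhood of $\mu$ in $W$;}\\
\label{L}\tag{L}
\text{$G$ is surjective and $G\lambda=\mu$ for some $\lambda\in\R^E_{>0}$.}
\end{gather}
The second is Condition (3) of \cite{II}.

\begin{lemma}
\label{lem:duality}
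For any real weights, \eqref{D} and \eqref{K} are equivalent. If $\mu>0$, they are also equivalent to \eqref{L}.
\end{lemma}
\begin{proof}
The cone $K$ is defined by finitely many inequalities $\langle y,\cdot\rangle\leq0$, each with $y^\top G\leq0$. Under \eqref{D}, each of them is either trivial on $W$ or strict at $\mu$, which gives \eqref{K}. Conversely, assume \eqref{K}, let $y^\top G\leq0$, and let $y'$ be the orthogonal projection of $y$ on $W$. For small $\varepsilon>0$ we have $\mu+\varepsilon y'\in K$, so $\langle y,\mu\rangle\leq-\varepsilon\|y'\|^2$. This gives \eqref{D}.

Let $\mu>0$, so that $W=\R^V$. A surjective linear map is open, so \eqref{L} implies \eqref{K}. Under \eqref{K}, $G$ is surjective, and $\mu-\varepsilon G\mathbf{1}=G\lambda'$ for some $\varepsilon>0$ and $\lambda'\geq0$. Take $\lambda=\lambda'+\varepsilon\mathbf{1}$.
\end{proof}

\subsection{Criteria in terms of assignment rates}

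Assume again that $G\geq0$ and $\mu>0$. A \emph{support} is a set $U$ of pairs $(v,e)\in G$ that omits at least one pair of every hyperedge. An \emph{assignment rate} is a vector $\nu\in\R^G_{\geq0}$ with $\sum_{e\ni v}\nu_{v,e}=\mu_v$ for all $v$. A reassignment conserves each class, and if it is to be available in every state with support $U$, it can only draw on $U$. We therefore call $\Gamma\in\R^G$ a \emph{net reassignment for $U$} if $\sum_{e\ni v}\Gamma_{v,e}=0$ for all $v$ and $\Gamma\geq0$ outside $U$. Conditions (1) and (2) of \cite{II} then read as follows.
\begin{gather}
\label{A}\tag{A}
\parbox{.82\textwidth}{Every support $U$ has an assignment rate $\nu^U$ with $\Delta\nu^U<0$ on $U$.}\\[4pt]
\label{R}\tag{R}
\parbox{.82\textwidth}{Every support $U$ has an assignment rate $\nu$ and a net reassignment $\Gamma$ with $\Delta(\nu+\Gamma)<0$ on $U$.}
\end{gather}
Bounding $\Gamma$ by the content of a buffer would give a condition between \eqref{A} and \eqref{R}, so the next lemma covers that version as well.

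\begin{lemma}
\label{lem:cycle}
For $G\geq0$ and $\mu>0$, we have $\eqref{K}\Rightarrow\eqref{A}\Rightarrow\eqref{R}\Rightarrow\eqref{D}$.
\end{lemma}
\begin{proof}
Assume \eqref{K} and fix a support $U$. Let $a_{v,e}=0$ on $U$ and $a_{v,e}=e_v$ outside $U$. For small $\varepsilon>0$, the vector $(\mu_v-\varepsilon\sum_{e\ni v}a_{v,e})_{v\in V}$ equals $G\lambda$ for some $\lambda\geq0$. Then $\nu_{v,e}=e_v\lambda_e+\varepsilon a_{v,e}$ is an assignment rate, and $(\Delta\nu)_{v,e}=-\varepsilon a_e/|e|<0$ on $U$. This is \eqref{A}, and $\Gamma=0$ gives \eqref{R}.

Assume \eqref{R}, and let $y\neq0$ satisfy $y^\top G\leq0$. We may suppose that $y$ has a positive coordinate, as otherwise $\langle y,\mu\rangle<0$ trivially. On each hyperedge, raise the lowest prices to a common level until the weighted sum is zero. That is, use the intermediate value theorem to choose $\ell_e\in[\min_{v\in e}y_v,\,0]$ such that
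\[
\hat y_{v,e}=\max(y_v,\ell_e)\quad\text{satisfies}\quad\sum_{v\in e}e_v\hat y_{v,e}=0.
\]
The set $U=\{(v,e)\in G\mid y_v>\ell_e\}$ is a support, as it omits the cheapest class of each hyperedge. Let $\rho=\nu+\Gamma$ be given by \eqref{R}. Since $\nu$ exists, every class lies in a hyperedge, so $U\neq\emptyset$. Now
\begin{align*}
\langle y,\mu\rangle=\sum_{(v,e)\in G}y_v\rho_{v,e}
&\leq\sum_{(v,e)\in G}\hat y_{v,e}\rho_{v,e}
=\sum_{(v,e)\in G}e_v\hat y_{v,e}(\Delta\rho)_{v,e}\\
&=\sum_{(v,e)\in U}e_v(y_v-\ell_e)(\Delta\rho)_{v,e}<0.
\end{align*}
The first inequality holds because $\hat y_{v,e}=y_v$ on $U$ and $\rho\geq0$ outside $U$. The next two equalities use the choice of $\ell_e$ and \eqref{eq:zero}, respectively.
\end{proof}

Given rates $\nu^U$ as in \eqref{A}, the \emph{randomised policy} of \cite{II} acts as follows. In state $x$, it takes the support $U=\{(v,e)\mid x_{v,e}\geq e_v\}$ and, independently of the batch, sends class $v$ to $e$ with probability $\nu^U_{v,e}/\mu_v$. We can now collect Theorems 3.1, 4.1 and 5.1 of \cite{II} in one statement.

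\begin{theorem}
\label{thm:main}
Let $G\geq0$ and $\mu>0$, in discrete time. Stabilisability, stabilisability by online assignment, and Conditions \eqref{A}, \eqref{R}, \eqref{L}, \eqref{K} and \eqref{D} are all equivalent. When they hold, the model is stabilised by $L_+$-MaxWeight, by its myopic variants, and by the randomised policy for any choice of rates in \eqref{A}.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:maxweight} and Lemmas \ref{lem:duality} and \ref{lem:cycle}, only the randomised policy remains. For it we use the estimate of \cite[Lemma 3.2]{II}, which now takes one line. There are finitely many supports, $\Delta\nu^U<0$ on $U$, and $x_{v,e}<e_v$ outside $U$. So for some constants $\varepsilon_1,c_1>0$, the assigned batch $k$ satisfies
\[
\E[\langle\Delta x,k\rangle\mid\H_t]=\langle x,\Delta\nu^U\rangle\leq c_1-\varepsilon_1\|x\|_1 .
\]
As $\sqrt{L_+(x)}$ is at most a constant times $\|x\|_1$, \eqref{eq:expand} yields \eqref{eq:drift}.
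\end{proof}

\section{General-weight matchings}
\label{sec:general}

Time is still discrete, but $G$ may now have negative entries and $V_0$ may be non-empty. We combine hyperedges into non-negative columns and apply Theorem \ref{thm:main} to these.

\subsection{Reduction by rounding}

\begin{lemma}
\label{lem:rounding}
There is a policy, depending only on $G$ and $V_+$, that stabilises the model whenever \eqref{K} holds.
\end{lemma}
\begin{proof}
The cone $K\cap W\cap\R^V_{\geq0}$ is generated by the non-zero columns of some matrix $H=GN$, with $N\geq0$ real. Under \eqref{K}, this cone is a neighbourhood of $\mu$ in $W$. So Theorem \ref{thm:main} applies to the model $(H,\mu)$ on the classes $V_+$.

Let $b$ equal $g$ on $V_+$ and the stock on $V_0$. Do nothing until the first time $\sigma$ at which $z+S(\sigma)\geq b$. Then set $b$ aside and simulate MaxWeight for $H$ on all other items. If the simulation has buffer $Z^H$ and has made $M$ matchings in total, let the real count be $Q=\lfloor NM\rfloor$. The real buffer is
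\[
Z=b+Z^H+G\theta,\qquad\theta=NM-\lfloor NM\rfloor\in[0,1]^E .
\]
It is non-negative because $G\theta\geq-g\geq-b$, and $Z-Z^H$ is uniformly bounded.

It remains to check that the initial wait is harmless. For some $m$, the sum of $m$ batches exceeds $g$ on $V_+$ with probability at least $1/2$, so $\sigma$ has a geometric tail. Since $A_n$ is independent of $\{\sigma\geq n\}$,
\[
\|S(\sigma)\|_{L^2}\leq\|A_1\|_{L^2}\sum_{n\geq1}\P(\sigma\geq n)^{1/2}<\infty .
\]
The initial state $X(0)$ of the simulation therefore has $\E L_+(X(0))<\infty$. By Lemma \ref{lem:foster}, for a suitable compact set, $\E\tau_T\leq\E\sigma+\E L_+(X(0))+cT<\infty$.
\end{proof}

This policy can perform its matchings one at a time. Move $M$ linearly from its old value to its new one, and perform $e$ each time $(NM)_e$ reaches a new integer. The formula for $Z$ holds all along, with $Z^H\geq0$.

\subsection{Generalised matching types}

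Following \cite[Section 6]{II}, a \emph{stabilising generalised matching type} is a vector $n\in\N^E$ with $Gn\geq0$, whose matchings are performed together.

\begin{lemma}
\label{lem:integer}
Assume \eqref{K}, and that the rows of $G$ indexed by $V_0$ are rational. Then there is $N\in\N^{E\times V_+}$ such that $GN\geq0$, the range of $GN$ is $W$, and $GN\lambda=\mu$ for some $\lambda>0$.
\end{lemma}
\begin{proof}
Let $P=\{n\in\R^E_{\geq0}\mid Gn\in W\}$. For small $\varepsilon>0$ and each $v\in V_+$, choose $n^v\in P$ with $Gn^v=\mu+\varepsilon\delta_v$, and let $N$ have columns $n^v$. Restricted to the rows $V_+$, the matrix $GN$ is $H=\varepsilon I+\mu\mathbf{1}^\top$. It has positive entries, it is invertible, and $H^{-1}\mu=\mu/(\varepsilon+\|\mu\|_1)>0$. These three properties are open, and $P$ is a rational cone. So they persist when we replace the $n^v$ by nearby rational points of $P$, and then clear denominators.
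\end{proof}

\begin{theorem}
\label{thm:general}
Let $G$ have arbitrary real weights, in discrete time, with the stock of Section \ref{sec:prelim}.
\begin{enumerate}
\item[(a)] Stabilisability is equivalent to \eqref{D}, to \eqref{K} and, if $\mu>0$, to \eqref{L}. The policy of Lemma \ref{lem:rounding} stabilises every stabilisable model.
\item[(b)] Suppose that the rows of $G$ indexed by $V_0$ are rational, which is no restriction if $\mu>0$. Then the following are equivalent:
\begin{enumerate}
\item[(i)] the model is stabilisable;
\item[(ii)] it is stabilisable with finitely many stabilising generalised matching types;
\item[(iii)] for some $N\in\N^{E\times E}$, we have $GN\geq0$, the range of $GN$ is $W$, and $GN\lambda=\mu$ has a positive solution.
\end{enumerate}
In that case, the policies of Theorem \ref{thm:main} for $(GN,\mu)$ stabilise the model, and the least number of types in (ii) is $|V_+|\leq|E|$.
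\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) combines Lemmas \ref{lem:necessity}, \ref{lem:duality} and \ref{lem:rounding}.

Under (i), Lemma \ref{lem:integer} gives a matrix $N$ with $|V_+|$ columns, and $|V_+|=\operatorname{rank}GN\leq|E|$. Repeating columns gives (iii). For a matrix as in (iii) or in Lemma \ref{lem:integer}, delete the zero rows and columns of $GN$. What remains is non-negative and satisfies \eqref{L}, so Theorem \ref{thm:main} stabilises the model using the columns of $N$ as types. This gives (ii), and shows that $|V_+|$ types suffice. Clearly (ii) implies (i). Finally, if the columns of some $N'$ suffice, then $(GN',\mu)$ satisfies \eqref{K} by Lemmas \ref{lem:necessity} and \ref{lem:duality}, so $N'$ has at least $\dim W=|V_+|$ columns.
\end{proof}

\begin{remark}
\label{rem:irrational}
Part (b) is \cite[Theorem 7.1]{II}, with three clarifications. First, the bound $|E|$ is optimal in the worst case, for instance for $G=I$ and $\mu>0$. Second, surjectivity has to mean surjectivity onto $W$, since $GN\geq0$ and $GN\lambda=\mu$ with $\lambda>0$ force the rows indexed by $V_0$ to vanish. Third, the rationality assumption cannot be dropped. Take
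\[
G=\begin{pmatrix}1&0\\-\sqrt2&1\end{pmatrix},\qquad\mu=\begin{pmatrix}1\\0\end{pmatrix}.
\]
Condition \eqref{K} holds, so the model is stabilisable. But every non-zero stabilising type consumes a quantity $n_2-\sqrt2\,n_1>0$ of the second class. With finitely many types, the stock allows only finitely many matchings, and the first class accumulates.
\end{remark}

\section{Continuous-time matchings}
\label{sec:continuous}

Under \emph{periodic review} with period $h>0$, a discrete-time policy is applied at the times $0,h,2h,\dots$, and the arrivals of each period are treated as one batch. The following is \cite[Theorem 8.1]{II}.

\begin{theorem}
Let $S$ be a subordinator with finite second moments and mean rate $\mu$, and let $G$ have arbitrary real weights, with the stock of Section \ref{sec:prelim}. The model is stabilisable if and only if \eqref{D} holds, that is, if and only if the discrete-time model with the same rates is stabilisable. In that case, each policy of Theorems \ref{thm:main} and \ref{thm:general}, under the hypotheses stated there, stabilises it with periodic review of any period.
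\end{theorem}
\begin{proof}
Necessity is Lemma \ref{lem:necessity}. The batches $S(nh)-S((n-1)h)$ are i.i.d., with finite second moments and mean $h\mu$, and our conditions are unchanged when $\mu$ is scaled. So under \eqref{D}, the return times $\tau'_n$ of the reviewed model have finite means. Since $\tau_T\leq h(1+\tau'_{\lceil T/h\rceil})$, so does $\tau_T$.
\end{proof}

\section{Conclusion}

For non-negative weights and positive rates, the stability theorem comes down to one fact: the lowest imbalances of a state form a vector of prices to which the necessary condition applies. The criteria of \cite{II} are deterministic restatements of that condition. Negative weights then require a change of generators and a bounded reserve, and continuous time requires only sampling.

\end{document}
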